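\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ep}{\mathcal{E}_{pen}}
\newcommand{\Ef}{\mathcal{E}_{flux}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Converse Estimates for the Boundary Penalty in Deep Ritz Methods on Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep Ritz methods impose a Dirichlet condition through a boundary penalty with parameter $\lambda$. For regular problems the penalty causes an $H^1$ error of order $\lambda^{-1}$. In this paper we ask the converse question: what does the size of this error say about the solution? On every bounded Lipschitz domain, for every square integrable source and every $\lambda\geq1$, we bound the error, including a flux term, from above and below by a weighted norm of the Hessian of the solution. It follows that the $H^1$ error is $\mathcal{O}(\lambda^{-s})$, $1/2<s<1$, if and only if the solution lies in $B^{1+s}_{2,\infty}$, and that it is $\mathcal{O}(\lambda^{-1})$ if and only if the solution lies in $H^2$. The main step is a free boundary estimate of independent interest: the full gradient on the boundary is as smooth as the scalar normal derivative, although the normal vector is only assumed to be measurable. No sign or nondegeneracy condition is needed. We give applications to convex and $C^1$ domains, to Robin eigenvalues and to $\mathrm{ReLU}^2$ networks.
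\end{abstract}

\section{Introduction}

Variational methods for elliptic equations need trial functions that respect the Dirichlet condition. When these are hard to construct, a classical remedy is to add the penalty $\frac\lambda2\|u\|^2_{L^2(\partial\Omega)}$ to the energy \cite{Bab,Mau}. The deep Ritz method (DRM) \cite{EY} does this with neural networks as trial functions. The minimizer $u^*_\lambda$ of the penalized energy solves a Robin problem. Its distance from the Dirichlet solution $u^*$ is a bias which persists however large the network and the sample become.

Duan, Jiao, Lai, Lu, Quan and Yang \cite{Duan} isolate this bias as one term in their error decomposition for DRM. They take the cube as their model for a general domain, obtain $\|u^*_\lambda-u^*\|_{H^1}=\mathcal{O}(\lambda^{-1})$, and stress that no further hypothesis is used. It is natural to ask which problems really have this rate, and what decides the rate for the others. We show that on every Lipschitz domain the rate is exactly the smoothness of $u^*$, up to saturation at $H^2$.

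The difficulty is that $u^*_\lambda-u^*$ depends on $u^*$ only through the scalar flux $\partial_nu^*$. The smoothness of $u^*$ is governed by the vector $(\partial_nu^*)n$, and the normal $n$ may be discontinuous everywhere. Thus one has to rule out a rough solution with a smooth flux, which is a free boundary problem.

\subsection{Related works and contributions}

The bound $\mathcal{O}(\lambda^{-1/2})$ for the penalty error appears in \cite{HSX}. The first order bound of \cite{Duan} follows an idea of Maury \cite{Mau} and starts from an $H^1$ function whose trace is $-\partial_nu^*$. M\"uller and Zeinhofer \cite{MZ} prove first order convergence on $C^{1,1}$ domains by a Steklov expansion (see also \cite{Auc}), and remark that their proof depends on $H^2$ regularity. Ognibene \cite{Ogn} and Buttazzo and Ognibene \cite{BO} expand Robin eigenvalues and energies as $\lambda\to\infty$. These works deduce a rate from regularity. We know of no published result that deduces regularity of $u^*$ from a rate on a general Lipschitz domain.

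Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\delta$ be the distance to $\partial\Omega$. Our contributions are the following.
\begin{itemize}
\item We determine the penalty error up to constants, see Theorem \ref{thm:main}. For every source $f\in L^2(\Omega)$ and every $\lambda\ge1$,
\[
\|u^*_\lambda-u^*\|^2_{H^1(\Omega)}+\frac1\lambda\|\partial_n(u^*_\lambda-u^*)\|^2_{L^2(\partial\Omega)}
\ \approx\ \frac1{\lambda^2}\int_\Omega\min(1,\lambda\delta)\,|D^2u^*|^2,
\]
once $\lambda^{-2}\|f\|^2_{L^2(\Omega)}$ is added to both sides.
\item We characterize the rates, see Theorem \ref{thm:rate}. For each individual solution,
\[
\|u^*_\lambda-u^*\|_{H^1(\Omega)}=\mathcal{O}(\lambda^{-s})
\iff
\begin{cases}u^*\in B^{1+s}_{2,\infty}(\Omega),&1/2<s<1,\\ u^*\in H^2(\Omega),&s=1.\end{cases}
\]
So the rate of \cite{Duan} holds on all convex domains, while on some $C^1$ domains the exponent $1/2$ cannot be improved for any source that produces a nonzero error.
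\item We prove that the flux controls the boundary gradient at every scale, see Theorem \ref{thm:flux}. For instance, if $u\in H^1_0(\Omega)$ has bounded Laplacian, $0<s<1$ and $p\ge2$, then
\[
\partial_nu\in B^s_{p,q}(\partial\Omega)\iff(\partial_nu)\,n\in B^s_{p,q}(\partial\Omega).
\]
\item We characterize the order of the remainder in the expansion of a simple Robin eigenvalue, see Corollary \ref{cor:eig}. We also show that the approximation error of the $\mathrm{ReLU}^2$ networks of \cite{Duan}, at width of order $\lambda^d$, is dominated by the penalty error, see Corollary \ref{cor:net}.
\end{itemize}

The closest relatives of the third result belong to the regularity theory of the one-phase problem and of the Poisson kernel \cite{AC,Caf,Jer,KT,DS}. For weak solutions on Lipschitz domains, Domingo-Pasarin and Ros-Oton \cite{DR} recently proved that a smooth positive flux forces a smooth boundary. That theory concerns positive solutions whose flux is nondegenerate, at least in the sense that its logarithm is controlled. Here the solution may change sign, and the flux may vanish or be unbounded, as it does at corners. In the plane, Sobolev regularity of the normal has been characterized through conformal maps \cite{Bis} and through the Beurling transform \cite{Tol}. The role of the vector $(\partial_nu)n$ in the trace theory of $H^2$ is well known, see \cite{DM}. Our proof borrows the Rellich identity as used in \cite{JK81}, the hodograph transform \cite{KN}, and linearization by compactness as in \cite{DS}.

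The paper is arranged as follows. Section \ref{sec:pre} fixes the setting and states two auxiliary lemmas, which are proved in the Appendix. Section \ref{sec:err} contains the free boundary estimate, the main theorem and its consequences. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Write $\Gamma=\partial\Omega$, let $\sigma$ be its surface measure, $T$ the trace operator, and $\nu=-n$ the inward normal. There are $L\ge 1$ and $r_0\in(0,1]$ such that each $x\in\Gamma$ is the origin of Cartesian coordinates $y=(y',y_d)$, called a chart, in which
\[
\Omega\cap B_{2r_0}=D\cap B_{2r_0},\qquad D=\{y_d>\phi(y')\},
\]
where $\phi$ is $L$-Lipschitz on $\R^{d-1}$ and $\phi(0)=0$. Put $\kappa=(1+L^2)^{-1/2}$ and $\ell(y)=y_d-\phi(y')$. Then $\nu_d\ge\kappa$ on $\Gamma\cap B_{r_0}$, and $\kappa\ell\le\delta\le\ell$ in $\Omega\cap B_{r_0}$. We set $\Gamma_r(x)=\Gamma\cap B_r(x)$ and $\Omega_r(x)=\Omega\cap B_r(x)$.

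Given $f\in L^2(\Omega)$ and $0\le w\in L^\infty(\Omega)$, let $u^*\in H^1_0(\Omega)$ solve $-\Delta u^*+wu^*=f$. Define
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v+wuv,\qquad a_\lambda(u,v)=a(u,v)+\lambda\int_\Gamma uv,\qquad
\cL_\lambda(v)=\frac12a_\lambda(v,v)-\int_\Omega fv .
\]
The minimizer $u^*_\lambda$ of $\cL_\lambda$ over $H^1(\Omega)$ satisfies the same equation, with $\partial_nu^*_\lambda=-\lambda Tu^*_\lambda$. Throughout, $\lambda\ge1$ and $0<t\le1$. A norm without subscript is the $L^2$ norm on $\Omega$ or on $\Gamma$. The constants in $\lesssim$ and $\approx$ depend only on $\Omega$, $\|w\|_{L^\infty}$ and fixed exponents.

We call $u\in H^1_0(\Omega)$ \emph{admissible} if $F=-\Delta u\in L^2(\Omega)$. In particular $u^*$ is admissible, with $\|F\|\lesssim\|f\|$.

\begin{lemma}\label{lem:trace}
Let $u$ be admissible. There is $g\in L^2(\Gamma)$, with $\|g\|\lesssim\|F\|$, such that in every chart $\nabla u(\cdot+\tau e_d)\to P:=g\nu$ in $L^2(\Gamma\cap B_{r_0})$ as $\tau\downarrow0$. Let $\xi\in\R^d$ and $V=\nabla u-\xi$, let $m$ be a unit vector, and let $\eta$ be Lipschitz. Then
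\begin{gather}
\int_\Omega V\cdot\nabla\eta=\int_\Omega F\eta-\int_\Gamma(g-\xi\cdot\nu)\eta,\label{eq:green}\\
\int_\Omega\big(|\nabla u|^2m-2\partial_mu\,\nabla u\big)\cdot\nabla\eta+2\int_\Omega\eta F\,\partial_mu=\int_\Gamma\eta\,g^2\,\nu\cdot m .\label{eq:rellich}
\end{gather}
If $\eta\ge0$, then also
\begin{equation}\label{eq:cacc}
\int_\Gamma\eta|P-\xi|^2\le2\int_\Gamma\eta\,(g-|\xi|)^2+\int_\Omega|\nabla\eta||V|^2+2\int_\Omega\eta|F||V| .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:trace}.
\end{proof}

We call $g=-\partial_nu$ the flux and $P$ the boundary gradient of $u$.

\begin{definition}
The errors caused by the penalty are
\[
\Ep(\lambda)=\|u^*_\lambda-u^*\|^2_{H^1(\Omega)},\qquad\Ef(\lambda)=\lambda^{-1}\|\partial_n(u^*_\lambda-u^*)\|^2 .
\]
The smoothness of $u^*$ at scale $t$ is measured by
\[
\cH(t)=\int_\Omega\min(t,\delta)|D^2u^*|^2,\qquad
\cA(t)=\inf_{v\in H^2(\Omega)}\big\{\|u^*-v\|^2_{H^1(\Omega)}+t^2\|v\|^2_{H^2(\Omega)}\big\}.
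\]
For a scalar or vector function $\varphi\in L^2(\Gamma)$, $x\in\Gamma$ and $r>0$, put
\[
\cK_t(\varphi)=\inf_{\psi}\big\{\|\varphi-\psi\|^2+t\|\psi\|^2_{H^{1/2}(\Gamma)}\big\},\qquad
\osc\varphi(x,r)=\min_c\Big(r^{1-d}\int_{\Gamma_r(x)}|\varphi-c|^2\Big)^{1/2}.
\]
For a function $b$ on $\Gamma\times(0,\infty)$, put
$N_t(b)=\big(t\int_t^\infty\|b(\cdot,r)\|^2\,r^{-2}\,dr\big)^{1/2}$.
\end{definition}

The next lemma is of a standard kind. Note that part (ii) involves $P$ and not $g$.

\begin{lemma}\label{lem:K}
Let $\varphi\in L^2(\Gamma)$, and let $P$ be the boundary gradient of $u^*$. Then
\begin{itemize}
\item[(i)] $\cK_t(\varphi)\approx N_t(\osc\varphi)^2+t\|\varphi\|^2$;
\item[(ii)] $\cK_t(P)+t\|f\|^2\approx\cH(t)+t\|f\|^2$;
\item[(iii)] $\cA(t)+t^2\|f\|^2\approx\int_\Omega\min(t,\delta)^2|D^2u^*|^2+t^2\|f\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:K}.
\end{proof}

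\section{Error Analysis}\label{sec:err}

We begin by expressing the error through the flux. This uses the Steklov expansion of \cite{Auc,MZ}.

\begin{theorem}\label{thm:red}
If $g$ is the flux of $u^*$, then
\[
\lambda\big(\Ep(\lambda)+\Ef(\lambda)\big)\approx\int_\lambda^\infty\Ep(\tau)\,d\tau\approx\cK_{1/\lambda}(g).
\]
\end{theorem}
\begin{proof}
Let $Q(\psi)=\min\{a(v,v):Tv=\psi\}$. By Friedrichs' inequality, $a(v,v)+\|Tv\|^2\approx\|v\|_{H^1}^2$, and so $Q(\psi)+\|\psi\|^2\approx\|\psi\|^2_{H^{1/2}}$. Hence $Q$ is the form of a self-adjoint operator $\Lambda\ge0$ on $L^2(\Gamma)$ with compact resolvent. Let $\mu_j$ be its eigenvalues, and $g_j$ the coefficients of $g$ in an orthonormal eigenbasis.

By \eqref{eq:green}, $z=u^*_\lambda-u^*$ satisfies $a_\lambda(z,v)=\int_\Gamma gv$ for all $v\in H^1(\Omega)$. Therefore $a(z,z)=Q(Tz)$, $Tz=(\Lambda+\lambda)^{-1}g$ and $\partial_nz=g-\lambda Tz$. This gives
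\begin{equation}\label{eq:spec}
\Ep(\lambda)\approx\sum_j\frac{(1+\mu_j)g_j^2}{(\lambda+\mu_j)^2},\qquad
\lambda\Ef(\lambda)=\sum_j\frac{\mu_j^2g_j^2}{(\lambda+\mu_j)^2}.
\end{equation}
Since $\lambda(1+\mu)+\mu^2\approx(1+\mu)(\lambda+\mu)$, the first two quantities in the theorem are comparable to
\begin{equation}\label{eq:sum}
\sum_j\frac{1+\mu_j}{\lambda+\mu_j}\,g_j^2 .
\end{equation}
Minimizing coefficient by coefficient shows that $\cK_{1/\lambda}(g)\approx\sum_j\frac{1+\mu_j}{\lambda+1+\mu_j}g_j^2$, which is also comparable to \eqref{eq:sum}.
\end{proof}

In view of Lemma \ref{lem:K}(ii), it remains to compare $\cK_t(g)$ with $\cK_t(P)$. This occupies the next two subsections.

\subsection{Entire solutions with constant flux}

The following Liouville theorem classifies the nonlinear limits in our compactness argument. It assumes neither that $U$ is positive nor that $\nabla U$ is bounded.

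\begin{lemma}\label{lem:liou}
Let $D=\{y_d>\phi(y')\}$ with $\phi$ $L$-Lipschitz, and let $c\ge0$ and $0<\gamma<1$. Suppose that $U\in H^1_{loc}(\R^d)$ vanishes outside $D$, is harmonic in $D$ and subharmonic in $\R^d$, and that $R^{-d}\int_{B_R}|\nabla U|^2=\mathcal{O}(R^{2\gamma})$ as $R\to\infty$. Suppose also that
\begin{equation}\label{eq:stat}
\int_D(|\nabla U|^2+c^2)\,\partial_d\eta-2\,\partial_dU\,\nabla U\cdot\nabla\eta=0
\end{equation}
for all compactly supported Lipschitz $\eta$ on $\R^d$. Then $\nabla U$ is constant in $D$, and its length is $c$.
\end{lemma}
\begin{proof}
\emph{Step 1: the flux equals $c$.} Apply Lemma \ref{lem:trace} to smooth cutoffs of $U$ in the intersection of $D$ with large cylinders. This provides a flux $g\in L^2_{loc}(\partial D)$. By \eqref{eq:green}, $\Delta U=g\sigma$ in $\R^d$, so $g\ge0$. Comparing \eqref{eq:rellich} for $m=e_d$ with \eqref{eq:stat} gives $(g^2-c^2)\nu_d=0$. Hence $g=c$. If $c=0$, then $U$ is harmonic in $\R^d$ and vanishes on an open set, so $U=0$. Otherwise we normalize $c=1$, so that $\Delta U=\sigma$.

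\emph{Step 2: $\nabla U$ is bounded.} Let $E$ be the fundamental solution of $\Delta$, and put $Y_R=\nabla E*(\sigma|_{B_R})$. Every ball of radius $r$ has $\sigma$-measure at most $Cr^{d-1}$, so the mean of $|Y_R|$ over $B_R$ is at most $C$. The field $\nabla U-Y_R$ is harmonic in $B_R$, and its derivatives are therefore $\mathcal{O}(R^{\gamma-1})$ in $B_{R/2}$.

Fix a ball $B$ of radius $r$. The part of $Y_R$ generated by $\sigma|_{2B}$ has mean modulus at most $C$ on $B$. The remaining part has derivatives bounded by $C/r$ on $B$. Letting $R\to\infty$, we see that the mean oscillation of $\nabla U$ on $B$ is at most $C$. If $B$ is centered on $\partial D$, then $\nabla U$ vanishes on a fixed fraction of $B$, so the mean of $|\nabla U|$ on $B$ is at most $C$. The mean value property now bounds $\nabla U$ in $D$.

\emph{Step 3: $U$ is monotone.} The complement of $D$ contains a cone. Hence the harmonic measure $\omega^y$ of $D$ is a probability measure, and it represents bounded harmonic functions that are continuous on $\overline D$. It is absolutely continuous with respect to $\sigma$ \cite{Dah77}. Apply this to $\nabla U(\cdot+\tau e_d)$, and let $\tau\downarrow0$ along a sequence for which the boundary values converge to $\nu$ almost everywhere. We obtain
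\begin{equation}\label{eq:poisson}
\nabla U(y)=\int_{\partial D}\nu\,d\omega^y,\qquad\text{so that}\qquad|\nabla U|\le1,\quad\partial_dU\ge\kappa\quad\text{in }D.
\end{equation}

\emph{Step 4: $\partial D$ is flat.} By \eqref{eq:poisson}, the map $y\mapsto z=(y',U(y))$ is bi-Lipschitz from $\overline D$ onto $\{z_d\ge0\}$. Write its inverse as $(z',\psi(z))$. Then
\[
\psi(z',0)=\phi(z'),\qquad\partial_dU=\frac1{\partial_d\psi},\qquad\nabla'U=-\frac{\nabla'\psi}{\partial_d\psi},\qquad dz=\partial_dU\,dy .
\]
Let $\zeta$ be Lipschitz with compact support in $\R^d$, and take $\eta=\zeta(y',U(y))$ on $\overline D$ in \eqref{eq:stat}. The integrand becomes $\partial_dU\,[(1-|\nabla U|^2)\partial_d\zeta-2\nabla'U\cdot\nabla'\zeta]$. Thus
\[
\int_{z_d>0}D\Phi(\nabla\psi)\cdot\nabla\zeta\,dz=0,\qquad\Phi(b)=b_d+\frac{1+|b'|^2}{b_d}.
\]
The values of $\nabla\psi$ lie in the compact convex set $\{1\le b_d\le\kappa^{-1},\ |b'|\le\kappa^{-1}\}$. On this set
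\[
D^2\Phi(b)[\xi,\xi]=\frac2{b_d}\Big|\xi'-\frac{\xi_d}{b_d}b'\Big|^2+\frac{2\xi_d^2}{b_d^3}
\]
is uniformly positive definite. So for each horizontal vector $h$, the bounded function $\psi(\cdot+h)-\psi$ solves a uniformly elliptic equation in divergence form, with zero conormal derivative on $\{z_d=0\}$. Its even reflection solves such an equation in $\R^d$, and is constant by Moser's Liouville theorem \cite{Mos}. Hence $\phi(\cdot+h)-\phi$ is constant for every $h$, and $\phi$ is affine. Then $\nu$ is constant, and \eqref{eq:poisson} gives $\nabla U=\nu$.
\end{proof}

\subsection{Control of the boundary gradient by the flux}

In this subsection $u$ is any admissible function and $\alpha=\kappa/4$. The first lemma prevents energy from concentrating at the boundary.

\begin{lemma}\label{lem:hardy}
There is $A=A(L)\ge1$ such that, for $x\in\Gamma$, $0<r\le r_0/A$ and $\xi\in\R^d$,
\[
\int_{\Omega_r(x)}\Big(\frac r\delta\Big)^\alpha|\nabla u-\xi|^2\lesssim
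\int_{\Omega_{Ar}(x)}\Big(|\nabla u-\xi|^2+r^2\Big(\frac\delta r\Big)^\alpha F^2\Big)+r\int_{\Gamma_{Ar}(x)}|P-\xi|^2 .
\]
\end{lemma}
\begin{proof}
Work in the chart at $x$ and rescale to $r=1$. Let $Z=\{|y'|<2,\ 0<\ell<L+2\}$, and choose $A$ with $\overline Z\subset B_A$. Take a Lipschitz cutoff $0\le\zeta\le1$ that equals $1$ on $D\cap B_1$ and $0$ on $D\setminus Z$. The function $W=u-\xi_d\ell$ vanishes on the graph, and
\[
\nabla u-\xi=\nabla W+G,\qquad G=\xi_d\nabla\ell-\xi .
\]
The field $G$ depends only on $y'$, and $G_d=0$. Since $P$ is normal to the graph, $G_i=(P-\xi)\cdot(e_i+\partial_i\phi\,e_d)$ for $i<d$, with $P$ evaluated at $(y',\phi(y'))$.

For $\tau>0$ let $\vartheta=(\ell+\tau)^{-\alpha}$, and let $\|\cdot\|_\vartheta$ be the norm of $L^2(Z,\vartheta\,dy)$. Put
\[
X=\|\zeta\nabla W\|_\vartheta,\qquad M=\|W\nabla\zeta\|_\vartheta+\|G\|_\vartheta+\|(\ell+\tau)F\|_\vartheta .
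\]
Hardy's inequality on vertical lines gives
\[
\|\zeta W/(\ell+\tau)\|_\vartheta\le\tfrac{2}{1+\alpha}\|\partial_d(\zeta W)\|_\vartheta\le2(X+M).
\]
We test $-\operatorname{div}(\nabla W+G)=F$ with $\zeta^2\vartheta W$. The gradient of this function is $\zeta\vartheta(\zeta\nabla W+S)$, where $S=2W\nabla\zeta+\zeta W\nabla\vartheta/\vartheta$. By the choice of $\alpha$, we have $|\nabla\vartheta|/\vartheta\le\frac14(\ell+\tau)^{-1}$, so $\|S\|_\vartheta\le X/2+3M$. Therefore
\[
X^2\le X\|S\|_\vartheta+M(X+\|S\|_\vartheta)+2M(X+M)\le\tfrac12X^2+CM(X+M),
\]
and $X\le CM$. Thus $\|\zeta(\nabla u-\xi)\|_\vartheta\le CM$.

Since $\alpha<1$, integration along vertical lines gives
\[
\|G\|^2_\vartheta\lesssim\int_{\Gamma_A}|P-\xi|^2,\qquad
\|W\nabla\zeta\|_\vartheta^2\lesssim\int_Z|\partial_dW|^2=\int_Z|\partial_du-\xi_d|^2 .
\]
Finally, $\|(\ell+\tau)F\|^2_\vartheta\to\int_Z\ell^{2-\alpha}F^2\lesssim\int_Z\delta^\alpha F^2$ as $\tau\downarrow0$. The lemma follows by monotone convergence.
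\end{proof}

We now introduce the excess $\beta$ of the gradient and the size $\rho$ of the data:
\begin{align*}
\beta(x,r)^2&=\min_{\xi\in\R^d}\Big\{r^{1-d}\int_{\Gamma_r(x)}|P-\xi|^2+r^{-d}\int_{\Omega_r(x)}|\nabla u-\xi|^2\Big\},\\
\rho(x,r)^2&=\osc g(x,r)^2+r^{2-d}\int_{\Omega_r(x)}(\delta/r)^\alpha F^2 .
\end{align*}
Both are invariant under the rescaling $u\mapsto u(x+r\,\cdot)/r$. The key lemma says that the excess at one scale comes either from the data or from a much larger excess at a coarser scale.

\begin{lemma}\label{lem:key}
Let $0<\gamma<1$ and $\varepsilon>0$. There is $K=2^J$, depending only on $\Omega$, $\gamma$ and $\varepsilon$, such that
\[
\beta(x,r)\le\varepsilon\max_{0\le j\le J}2^{-\gamma j}\beta(x,2^jr)+K^d\rho(x,Kr)
\]
for all admissible $u$, all $x\in\Gamma$ and all $0<r\le r_0/K$.
\end{lemma}
\begin{proof}
Suppose that for each $J=k$ there is a counterexample. Pass to its chart, rescale to $r=1$, and multiply by a constant so that $\beta(0,1)=1$. We obtain functions $u_k$ on domains that agree in $B_{2^{k+1}}$ with $D_k=\{y_d>\phi_k(y')\}$. We attach the index $k$ to all related objects, and we pass to subsequences without comment.

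\emph{Step 1: compactness.} Since $\rho_k(0,2^k)\le2^{-kd}$, there are constants $c_k$ with
\begin{equation}\label{eq:data}
\int_{\partial D_k\cap B_{2^k}}|g_k-c_k|^2+\int_{D_k\cap B_{2^k}}\delta_k^\alpha F_k^2\longrightarrow0 .
\end{equation}
Changing the sign of $u_k$ if necessary, we assume $c_k\ge0$.

We also have $\beta_k(0,2^j)\le\varepsilon^{-1}2^{\gamma j}$ for $j\le k$. So the minimizing vectors at the scales $2^j$ and $2^{j+1}$ differ by at most $C2^{\gamma j}$. Let $\xi_k$ be the minimizing vector at scale $1$, and put $V_k=(\nabla u_k-\xi_k)1_{D_k}$. Summing the differences gives
\begin{equation}\label{eq:growth}
R^{1-d}\int_{\partial D_k\cap B_R}|P_k-\xi_k|^2+R^{-d}\int_{B_R}|V_k|^2\le CR^{2\gamma},\qquad1\le R\le2^k,
\end{equation}
with $C$ independent of $k$ and $R$. As $|P_k|=|g_k|$, it follows from \eqref{eq:data} and \eqref{eq:growth} that $c_k-|\xi_k|$ is bounded.

Lemma \ref{lem:hardy} shows that, for fixed $R$ and large $k$,
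\begin{equation}\label{eq:equi}
\int_{D_k\cap B_R}\delta_k^{-\alpha}(1+|V_k|^2)\le C_R .
\end{equation}
By \eqref{eq:data} and the Cauchy--Schwarz inequality, this implies
\begin{equation}\label{eq:source}
\int_{D_k\cap B_R}|F_k|(1+|V_k|)\longrightarrow0 .
\end{equation}
We may assume that $\phi_k\to\phi$ locally uniformly. Let $D$ be the epigraph of $\phi$. On compact subsets of $D$, the fields $V_k$ are gradients, are bounded in $L^2$, and have divergence tending to $0$ in $L^2$. By interior regularity they converge in $L^2_{loc}(D)$ to the gradient $V$ of a harmonic function. Extend $V$ by zero. By \eqref{eq:equi}, the integral of $|V_k|^2$ over $B_R\cap\{\delta_k<\tau\}$ is at most $C_R\tau^\alpha$. Hence $V_k\to V$ strongly in $L^2_{loc}(\R^d)$, and $V$ inherits the growth bound in \eqref{eq:growth}.

\medskip\noindent\textbf{Claim}: $V$ equals a constant $\bar\xi$ in $D$, and $|\xi_k+\bar\xi|-c_k\to0$.\medskip

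\emph{Step 2: proof of the claim when $c_k\to c<\infty$.} We may assume that $\xi_k\to\xi$. The zero extensions of the $u_k$ vanish on a fixed cone, and their gradients converge. So they converge in $H^1_{loc}(\R^d)$ to a function $U$ that vanishes outside $D$ and has gradient $V+\xi$ in $D$. For compactly supported Lipschitz $\eta\ge0$, \eqref{eq:green}, \eqref{eq:data} and \eqref{eq:source} give
\[
-\int\nabla U\cdot\nabla\eta=\lim_k c_k\int_{\partial D_k}\eta\ge0 .
\]
Thus $U$ is subharmonic. Next take $m=e_d$ in \eqref{eq:rellich}. Since $\nu_d\,d\sigma=dy'$, the right side tends to
\[
c^2\int_{\R^{d-1}}\eta(y',\phi(y'))\,dy'=-c^2\int_D\partial_d\eta .
\]
On the left side we use the strong convergence and \eqref{eq:source}. This proves \eqref{eq:stat}, and Lemma \ref{lem:liou} yields the claim.

\emph{Step 3: proof of the claim when $c_k\to\infty$.} Now $|\xi_k|\to\infty$. We may assume that $m_k=\xi_k/|\xi_k|\to m$ and $c_k-|\xi_k|\to b$. The field
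\[
|\xi_k|(\nu_k-m_k)=(P_k-\xi_k)-(g_k-|\xi_k|)\nu_k
\]
is bounded in $L^2(\partial D_k\cap B_R)$ for each $R$. Hence $m_d\geq\kappa$ and $\nabla\phi_k\to-m'/m_d$ in $L^2_{loc}$. Thus $D=\{y\cdot m>0\}$, and the surface measures of $\partial D_k$ converge weakly to that of $\partial D$. Moreover,
\[
g_k-\xi_k\cdot\nu_k=(g_k-c_k)+(c_k-|\xi_k|)+\tfrac12|\xi_k||\nu_k-m_k|^2,
\]
and the last term is $\mathcal{O}(1/|\xi_k|)$ in $L^1(\partial D_k\cap B_R)$. Passing to the limit in \eqref{eq:green} gives
\[
\int_DV\cdot\nabla\eta=-b\int_{\partial D}\eta=\int_Db\,m\cdot\nabla\eta .
\]
So $V-bm$ is the gradient of a harmonic function with zero Neumann data on a half space. The even reflection of this function is entire, and the means of its gradient over $B_R$ are $\mathcal{O}(R^\gamma)$ in modulus. As $\gamma<1$, it is affine. Therefore $V=\bar\xi$ with $\bar\xi\cdot m=b$, and $|\xi_k+\bar\xi|=|\xi_k|+b+o(1)=c_k+o(1)$. This proves the claim.

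\emph{Step 4: conclusion.} Apply \eqref{eq:cacc} to $u_k$ with the vector $\xi_k+\bar\xi$ and a cutoff $\eta$ equal to $1$ on $B_1$. The first term on the right tends to zero by the claim and \eqref{eq:data}. The second does so by the strong convergence, and the third by \eqref{eq:source}. Hence both integrals in the definition of $\beta_k(0,1)$ tend to zero for this vector. This contradicts $\beta_k(0,1)=1$.
\end{proof}

We now sum over scales. For $0<s<1$, $2\le p\le\infty$ and $1\le q\le\infty$, we use the description of $B^s_{p,q}(\Gamma)$ by oscillations \cite[Section 3.5]{Tri}. An equivalent norm is
\[
\|\varphi\|_{L^p(\Gamma)}+\big\|r^{-s}\|\osc\varphi(\cdot,r)\|_{L^p(\Gamma)}\big\|_{L^q((0,\infty),dr/r)} .
\]

\begin{theorem}\label{thm:flux}
Let $u$ be admissible, with flux $g$ and boundary gradient $P=g\nu$.
\begin{itemize}
\item[(i)] For $0<t\le1$, we have $\cK_t(P)+t\|F\|^2\approx\cK_t(g)+t\|F\|^2$.
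\item[(ii)] If $F\in L^\infty(\Omega)$ and $s,p,q$ are as above, then
\[
\|P\|_{B^s_{p,q}(\Gamma)}+\|F\|_{L^\infty}\approx\|g\|_{B^s_{p,q}(\Gamma)}+\|F\|_{L^\infty}.
\]
In particular, one side is finite if and only if the other is.
\end{itemize}
\end{theorem}
\begin{proof}
Let $y,z\in\Gamma_{r_0}(x)$, and use the chart at $x$. If $g(y)$ and $g(z)$ have the same sign, then $|g(y)-g(z)|=\big||P(y)|-|P(z)|\big|$. Otherwise $\kappa|g(y)-g(z)|\le|P_d(y)-P_d(z)|$. Hence $\osc g\le\kappa^{-1}\osc P$ for $r\le r_0$. Together with Lemma \ref{lem:K}(i), this bounds $g$ by $P$ in both (i) and (ii).

For the converse, taking $\xi=0$ shows that $\beta(x,r)\le C_\tau\|F\|$ whenever $r\ge\tau>0$. Lemma \ref{lem:key} therefore gives, for all $x\in\Gamma$ and $r>0$,
\begin{equation}\label{eq:all}
\beta(x,r)\le\varepsilon\sum_{j\ge0}2^{-\gamma j}\beta(x,2^jr)+K^d\rho(x,Kr)+C_K\|F\|\,1_{\{r>r_0/K\}} .
\end{equation}

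(i) A change of variable gives $N_t(b(\cdot,R\,\cdot))\le R^{1/2}N_t(b)$ for $R\ge1$. Take $\gamma=3/4$, and choose $\varepsilon$ with $\varepsilon\sum_j2^{-j/4}\le1/2$. Since $\beta$ is bounded for $r\ge t$, the number $N_t(\beta)$ is finite. We may thus apply $N_t$ to \eqref{eq:all} and absorb the sum, which gives
\[
N_t(\osc P)^2\le N_t(\beta)^2\lesssim N_t(\rho)^2+t\|F\|^2 .
\]
By Fubini's theorem,
\[
N_t(\rho)^2\le N_t(\osc g)^2+Ct\int_\Omega F^2\int_\delta^\infty\Big(\frac\delta r\Big)^\alpha\frac{dr}r
=N_t(\osc g)^2+\frac{Ct}\alpha\|F\|^2 .
\]
Lemma \ref{lem:K}(i) completes the proof of (i).

(ii) Use instead the seminorm $\big\|r^{-s}\|b(\cdot,r)\|_{L^p}\big\|_{L^q((t,\infty),dr/r)}$. It is finite on $\beta$, and replacing $r$ by $Rr$ increases it by a factor of at most $R^s$. Take $s<\gamma<1$ and $\varepsilon\sum_j2^{(s-\gamma)j}\le1/2$, and absorb the sum in \eqref{eq:all} as before. Now use $\rho\le\osc g+C\min(r,1)\|F\|_{L^\infty}$ and $|P|=|g|$, and let $t\downarrow0$.
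\end{proof}

Note that $|g(y)||\nu(y)-\nu(z)|\le|P(y)-P(z)|+|g(y)-g(z)|$. So if $|g|$ is bounded below, Theorem \ref{thm:flux} transfers the smoothness of the flux to the normal itself.

\subsection{Two-sided estimate of the penalty error}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $0\le w\in L^\infty(\Omega)$, $f\in L^2(\Omega)$ and $\lambda\ge1$. After $\lambda^{-1}\|f\|^2$ is added to each of them, the four quantities
\[
\lambda\big(\Ep(\lambda)+\Ef(\lambda)\big),\qquad
\int_\lambda^\infty\Ep(\tau)\,d\tau,\qquad
\cH(1/\lambda),\qquad
\int_\lambda^\infty\cA(1/\tau)\,d\tau
\]
are comparable, with constants that depend only on $\Omega$ and $\|w\|_{L^\infty}$.
\end{theorem}
\begin{proof}
The first three are comparable by Theorem \ref{thm:red}, Theorem \ref{thm:flux}(i) and Lemma \ref{lem:K}(ii). For the fourth, integrate Lemma \ref{lem:K}(iii) and use
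\[
\min(1/\lambda,\delta)\le\int_\lambda^\infty\min(1/\tau,\delta)^2\,d\tau\le2\min(1/\lambda,\delta).\qedhere
\]
\end{proof}

\subsection{Convergence rate}

By \eqref{eq:spec}, the $H^1$ error is always $o(\lambda^{-1/2})$. It is $o(\lambda^{-1})$ only if $g=0$, in which case $u^*_\lambda=u^*$ for all $\lambda$. So the exponents of interest are $1/2<s\le1$. Put
\[
X^s=B^{1+s}_{2,\infty}(\Omega)=(H^1(\Omega),H^2(\Omega))_{s,\infty}\quad(s<1),\qquad X^1=H^2(\Omega).
\]

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem \ref{thm:main}, for $1/2<s\le1$,
\[
\|u^*_\lambda-u^*\|_{H^1(\Omega)}=\mathcal{O}(\lambda^{-s})\iff u^*\in X^s .
\]
For $1/2<s<1$, moreover, $u^*\in H^{1+s}(\Omega)$ if and only if $\int_1^\infty\lambda^{2s-1}\Ep(\lambda)\,d\lambda<\infty$.
\end{theorem}
\begin{proof}
We have $u^*\in X^s$ if and only if $\cA(t)=\mathcal{O}(t^{2s})$. This is the definition when $s<1$, and it follows from weak compactness when $s=1$. Since $\cA$ is monotone, the condition is equivalent to $\int_\lambda^\infty\cA(1/\tau)\,d\tau=\mathcal{O}(\lambda^{1-2s})$. By Theorem \ref{thm:red}, $\Ep(\lambda)=\mathcal{O}(\lambda^{-2s})$ is equivalent to $\int_\lambda^\infty\Ep=\mathcal{O}(\lambda^{1-2s})$. Theorem \ref{thm:main} now gives the first assertion.

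For the second, multiply the comparison of the two integrals by $\lambda^{2s-2}$ and integrate over $\lambda\ge1$. Then use Fubini's theorem and $H^{1+s}=(H^1,H^2)_{s,2}$.
\end{proof}

Both ends of the range occur. Part (i) below needs only the direct estimate, whereas part (ii) needs the converse.

\begin{corollary}\label{cor:dom}
\begin{itemize}
\item[(i)] If $\Omega$ is convex, then $\|u^*_\lambda-u^*\|_{H^1(\Omega)}\lesssim\lambda^{-1}\|f\|$. If also $w=0$, then in every dimension
\[
\|\nabla(u^*_\lambda-u^*)\|\le\sqrt2\,\lambda^{-1}\|f\| .
\]
\item[(ii)] For each $d\ge2$ there is a bounded $C^1$ domain with the following property. For every $f\in L^2(\Omega)$, either $u^*_\lambda=u^*$ for all $\lambda$, or $\limsup_{\lambda\to\infty}\lambda^s\|u^*_\lambda-u^*\|_{H^1(\Omega)}=\infty$ for all $s>1/2$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) On a convex domain, admissible functions satisfy $\|D^2u\|\le\|\Delta u\|$ \cite[Chapter 3]{Gri}. So the first bound follows from Theorem \ref{thm:main}. For $w=0$, let $u_\pm\ge0$ be the Dirichlet solutions whose sources are the positive and negative parts $f_\pm$ of $f$. Their fluxes are nonnegative, so $g$ is the trace of $|\nabla u_+|-|\nabla u_-|\in H^1(\Omega)$. In the notation of Theorem \ref{thm:red},
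\[
\lambda^2a(z,z)=\sum_j\frac{\lambda^2\mu_jg_j^2}{(\lambda+\mu_j)^2}\le Q(g)\le(\|f_+\|+\|f_-\|)^2\le2\|f\|^2 .
\]

(ii) Extending a construction of Filonov \cite{Fil}, Costabel \cite[Sections 3 and 4]{Cos} gives a bounded $C^1$ domain on which every $v\in H^{3/2+\epsilon}(\Omega)\cap H^1_0(\Omega)$, $\epsilon>0$, has $T\nabla v=0$. If the error is $\mathcal{O}(\lambda^{-s})$ with $s>1/2$, then $u^*$ is such a function by Theorem \ref{thm:rate}. Hence $g=0$.
\end{proof}

For Robin eigenvalues, Ognibene \cite[Theorem 1.1]{Ogn} obtains the expansion below with remainder $\mathcal{O}(\lambda^{-5/4})$ on $C^{1,1}$ domains and $\mathcal{O}(\lambda^{-2})$ on $C^3$ domains. We can say exactly when each order holds. In particular, $\mathcal{O}(\lambda^{-2})$ holds on all convex and all $C^{1,1}$ domains.

\begin{corollary}\label{cor:eig}
Let $\theta$ be a simple Dirichlet eigenvalue of $-\Delta+w$, with eigenfunction $\varphi$, $\|\varphi\|=1$. Let $\theta_\lambda$ be the Robin eigenvalue with the same index. For $1/2<s\le1$,
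\[
\theta_\lambda=\theta-\lambda^{-1}\|\partial_n\varphi\|^2+\mathcal{O}(\lambda^{-2s})\iff\varphi\in X^s .
\]
\end{corollary}
\begin{proof}
Consider the self-adjoint operators $Sf=u^*$ and $S_\lambda f=u^*_\lambda$ on $L^2(\Omega)$. With $z=u^*_\lambda-u^*$ we have $a(u^*,z)=0$, so \eqref{eq:green} gives
\[
\langle(S_\lambda-S)f,f\rangle=\int_\Gamma gz=\sum_j\frac{g_j^2}{\lambda+\mu_j}.
\]
Thus $S_\lambda-S$ has norm $\mathcal{O}(\lambda^{-1})$. First order perturbation of a simple eigenvalue yields $\theta_\lambda^{-1}=\theta^{-1}+\langle(S_\lambda-S)\varphi,\varphi\rangle+\mathcal{O}(\lambda^{-2})$. Take $f=\theta\varphi$, so that $u^*=\varphi$. Then
\[
\theta_\lambda=\theta-\frac{\|g\|^2}\lambda+\frac1\lambda\sum_j\frac{1+\mu_j}{\lambda+\mu_j}\,g_j^2+\mathcal{O}(\lambda^{-2}).
\]
The sum is \eqref{eq:sum}. By Theorems \ref{thm:red} and \ref{thm:rate}, it is $\mathcal{O}(\lambda^{1-2s})$ exactly when $\varphi\in X^s$.
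\end{proof}

Finally we return to networks. Let $\Omega\subset[0,1]^d$ and $h=2^{-l}$, and let $\mathcal{S}_h$ be the space of $C^1$ tensor product quadratic splines of mesh $h$. As shown in \cite[Section 3.1]{Duan}, each of its B-splines is a $\mathrm{ReLU}^2$ network of depth $\lceil\log_2d\rceil+2$ and width $4d$. So $\mathcal{S}_h$ lies in the class $\mathcal{N}$ of all $\mathrm{ReLU}^2$ networks of depth at most $\lceil\log_2d\rceil+3$ and width at most $4d(h^{-1}+2)^d$. In \cite{Duan}, the approximation error is bounded by $C\lambda h^2$ under an $H^2$ hypothesis. The next bound has neither the hypothesis nor the factor $\lambda$.

\begin{corollary}\label{cor:net}
Let $\lambda=1/h$ and $\mathcal{E}_{app}=\inf_{\mathcal{N}}\cL_\lambda-\cL_\lambda(u^*_\lambda)$. Then
\[
\mathcal{E}_{app}\lesssim\Ep(\lambda)+\Ef(\lambda)+\lambda^{-2}\|f\|^2 .
\]
If $u^*\in X^s$ with $1/2<s\le1$, and $\widehat u\in\mathcal{N}$ satisfies $\cL_\lambda(\widehat u)\le\inf_{\mathcal{N}}\cL_\lambda+\epsilon$, then $\|\widehat u-u^*\|^2_{H^1(\Omega)}=\mathcal{O}(h^{2s}+\epsilon)$.
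\end{corollary}
\begin{proof}
Let $\Pi:H^1(\Omega)\to\mathcal{S}_h$ be Stein's extension followed by a spline quasi-interpolant \cite{Sch}. It is linear, and
\[
\|v-\Pi v\|_{H^1}+h^{-1}\|v-\Pi v\|\lesssim h^{i-1}\|v\|_{H^i},\qquad i=1,2 .
\]
The trace inequality $\|Tv\|^2\lesssim\|v\|\|v\|_{H^1}$ gives $a_\lambda(v,v)\lesssim\|v\|^2_{H^1}+h^{-2}\|v\|^2$. Write $u^*_\lambda=(u^*_\lambda-u^*)+(u^*-v)+v$ with $v\in H^2(\Omega)$, and minimize over $v$. We get
\[
\mathcal{E}_{app}\le\tfrac12a_\lambda(u^*_\lambda-\Pi u^*_\lambda,u^*_\lambda-\Pi u^*_\lambda)\lesssim\Ep(\lambda)+\cA(h).
\]
By Lemma \ref{lem:K}(iii), $\cA(h)\lesssim h\cH(h)+h^2\|f\|^2$, so Theorem \ref{thm:main} proves the first assertion. The second follows from $\|\widehat u-u^*_\lambda\|^2_{H^1}\lesssim\mathcal{E}_{app}+\epsilon$ and Theorem \ref{thm:rate}.
\end{proof}

\section{Conclusions and Extensions}\label{sec:con}

We have shown that, on a Lipschitz domain, the error caused by a boundary penalty $\lambda$ measures the smoothness of the solution at the scale $1/\lambda$. Regularity assumptions in the analysis of the penalty are therefore necessary as well as sufficient. The reason is that a solution cannot combine a smooth flux with a rough boundary gradient.

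Some questions remain. First, Lemma \ref{lem:key} is proved by compactness, so the constants in the converse estimates are not explicit. Second, we have only treated the Laplacian as principal part, and Step 4 of Lemma \ref{lem:liou} uses a scalar Liouville theorem, so systems such as elasticity would need a new idea. Finally, our results concern the exact energy. Statistical and optimization errors enter Corollary \ref{cor:net} through $\epsilon$, and we have not estimated them.

\appendix
\section{Appendix}

We use two classical results on harmonic functions in a bounded Lipschitz domain $Z$. See also \cite[Section 5]{JK95}.
\begin{itemize}
\item[(A)] \cite{JK81,Ver} If $h\in H^1(Z)$ is harmonic and $Th\in H^1(\partial Z)$, then $\nabla h$ has nontangential limits almost everywhere. Its nontangential maximal function has $L^2$ norm at most $C\|Th\|_{H^1(\partial Z)}$.
\item[(B)] \cite{Dah77,Dah80} Each $\varphi\in L^2(\partial Z)$ is the nontangential limit of a unique harmonic function $H_\varphi$ with maximal function in $L^2$. For $\varphi\in H^{1/2}(\partial Z)$ this is the variational solution. A harmonic function $H$ is of this form if and only if $\int_Z\operatorname{dist}(\cdot,\partial Z)|\nabla H|^2<\infty$, and this integral is comparable to $\min_c\int_{\partial Z}|\varphi-c|^2$. The constants depend only on the Lipschitz character of $Z$ and are invariant under dilation.
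\end{itemize}

\subsection{Proof of Lemma \ref{lem:trace}}\label{app:trace}

Write $u=v+h$, where $v$ is the Newtonian potential of $F1_\Omega$. Then $\|v\|_{H^2(\Omega)}\lesssim\|F\|$, and $h$ is harmonic with trace $-Tv\in H^1(\Gamma)$. By (A), dominated convergence and the trace theorem for $\nabla v$, the translates $\nabla u(\cdot+\tau e_d)$ converge in $L^2(\Gamma\cap B_{r_0})$. The limit $P$ does not depend on the chart, and $\|P\|\lesssim\|F\|$.

The functions $y'\mapsto u(y',\phi(y')+\tau)$ tend to zero in $L^2$, and their partial derivatives converge to $P\cdot(e_i+\partial_i\phi\,e_d)$. So these limits vanish, and $P=g\nu$ for a scalar function $g$.

For $V=\nabla u-\xi$, put $X=|V|^2m-2(V\cdot m)V$. Then
\[
\operatorname{div}V=-F,\qquad\operatorname{div}X=2F\,V\cdot m,\qquad|X|=|V|^2 .
\]
Localize by a partition of unity, apply the divergence theorem in $\{\ell>\tau\}$, and let $\tau\downarrow0$. For the field $\eta V$ this gives \eqref{eq:green}. For $\eta X$ it gives
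\begin{equation}\label{eq:X}
\int_\Gamma\eta\,X\cdot\nu=-\int_\Omega X\cdot\nabla\eta-2\int_\Omega\eta F\,V\cdot m,
\end{equation}
where $V=g\nu-\xi$ on $\Gamma$. The case $\xi=0$ is \eqref{eq:rellich}.

Now choose $m$ with $\xi=|\xi|m$. On $\Gamma$ a direct computation gives
\[
X\cdot\nu=(g^2+|\xi|^2)(1-\nu\cdot m)-(g-|\xi|)^2,\qquad
|P-\xi|^2=(g-|\xi|)^2+2g|\xi|(1-\nu\cdot m).
\]
Hence $|P-\xi|^2\le2(g-|\xi|)^2+X\cdot\nu$, and \eqref{eq:X} implies \eqref{eq:cacc}.\qed

\subsection{Proof of Lemma \ref{lem:K}}\label{app:K}

(i) The seminorm $\omega(\varphi,r)=\|\osc\varphi(\cdot,r)\|$ satisfies $\omega(\varphi,r)\lesssim\|\varphi\|$. By Fubini's theorem,
\[
\int_0^\infty\omega(\psi,r)^2\,\frac{dr}{r^2}\approx\int_\Gamma\int_\Gamma\frac{|\psi(y)-\psi(z)|^2}{|y-z|^d}=|\psi|^2_{H^{1/2}(\Gamma)} .
\]
Splitting $\varphi=(\varphi-\psi)+\psi$ gives $N_t(\osc\varphi)^2+t\|\varphi\|^2\lesssim\cK_t(\varphi)$.

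Conversely, take a maximal $t$-separated set $\{x_i\}\subset\Gamma$ and a $C/t$-Lipschitz partition of unity $\{\chi_i\}$ subordinate to the sets $\Gamma_{2t}(x_i)$. Let $\psi=\sum_ic_i\chi_i$, where $c_i$ is the mean of $\varphi$ on $\Gamma_{2t}(x_i)$. The $c_i$ that matter on $\Gamma_t(x)$ differ from the mean of $\varphi$ on $\Gamma_{5t}(x)$ by at most $C\osc\varphi(x,5t)$. Therefore
\[
\|\varphi-\psi\|\lesssim\omega(\varphi,5t),\qquad\omega(\psi,r)\lesssim\frac rt\,\omega(\varphi,5t)\quad(r\le t).
\]
For $r\ge t$ we have $\omega(\psi,r)\le\omega(\varphi,r)+C\|\varphi-\psi\|$. Thus $\cK_t(\varphi)\lesssim\omega(\varphi,5t)^2+N_t(\osc\varphi)^2+t\|\varphi\|^2$. The first term is controlled by the second, since $\omega(\varphi,5t)\lesssim\omega(\varphi,r)$ for $5t\le r\le6t$.

(ii) Write $u^*=v+h$ as above. The contributions of $v$ to $\cK_t(P)$ and to $\cH(t)$ are both $\lesssim t\|f\|^2$. It therefore suffices to compare $\cK_t(\varphi)$ with $I=\int_\Omega\min(t,\delta)|\nabla H_\varphi|^2$, where $H_\varphi=\nabla h$ and $\|\varphi\|\lesssim\|f\|$. For $\psi\in H^{1/2}(\Gamma)$, (B) gives
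\[
I\le2\int_\Omega\delta|\nabla H_{\varphi-\psi}|^2+2t\int_\Omega|\nabla H_\psi|^2\lesssim\|\varphi-\psi\|^2+t\|\psi\|^2_{H^{1/2}},
\]
so $I\lesssim\cK_t(\varphi)$.

For the converse, let $r\le r_1$, where $r_1$ is a small multiple of $r_0$. Apply (B) in the domain $\{|y'|<r,\ \phi(y')<y_d<10(L+1)r\}$ of the chart at $x$. These domains have uniform Lipschitz character after dilation. We get
\[
\osc\varphi(x,r)^2\lesssim r^{1-d}\int_{\Omega_{Cr}(x)}\delta|\nabla H_\varphi|^2,\qquad\text{and so}\qquad
\omega(\varphi,r)^2\lesssim\int_{\{\delta<Cr\}}\delta|\nabla H_\varphi|^2 .
\]
For $r>r_1$ use $\omega(\varphi,r)\lesssim\|\varphi\|$. Integration in $r$ gives $N_t(\osc\varphi)^2\lesssim I+t\|\varphi\|^2$, and (i) applies.

(iii) Let $v\in H^2(\Omega)$ and $z=u^*-v$. Cover $\Omega$ by balls of radius $\frac14\min(t,\delta(y))$, where $y$ is the center, whose doubles have bounded overlap. Interior estimates on these balls give
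\[
\int_\Omega\min(t,\delta)^2|D^2z|^2\lesssim\|\nabla z\|^2+t^2\|\Delta z\|^2 .
\]
This proves $\int_\Omega\min(t,\delta)^2|D^2u^*|^2\lesssim\cA(t)+t^2\|f\|^2$.

For the converse we may assume that $t\le r_0/2$, since otherwise $v=0$ will do. Split $u^*=\sum_iu_i$ by a fixed smooth partition of unity. The interior piece has $H^2$ norm $\lesssim\|f\|$, and we leave it unchanged. Each other piece is supported in the ball $B_{r_0/2}$ of a chart, and we replace it by $v_i=u_i(\cdot+te_d)\in H^2(\Omega)$. Then
\[
\|u_i-v_i\|\lesssim t\|f\|,\qquad\|v_i\|_{H^1}\lesssim\|f\|,\qquad t^2\|D^2v_i\|^2\le\int\min(t,\ell)^2|D^2u_i|^2 .
\]
The last integral also bounds $\|\nabla(u_i-v_i)\|^2$ up to a constant. To see this, apply on vertical lines the inequality
\[
\int_0^\infty\Big|\int_\ell^{\ell+t}b\Big|^2d\ell\lesssim\int_0^\infty\min(t,\ell)^2\,b(\ell)^2\,d\ell .
\]
It follows from Hardy's inequality for $b1_{(0,t)}$ and Young's inequality for $b1_{(t,\infty)}$. Since $|D^2u_i|\lesssim|D^2u^*|+|\nabla u^*|+|u^*|$, summing over $i$ completes the proof.\qed

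\end{document}
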